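# Tight Compression Schemes Agree up to the Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A tight unlabeled compression scheme for a maximum class of VC dimension $d$ on $n$ points is a bijection between the concepts and the sets of at most $d$ points. Such schemes are not unique, and we ask how much they can differ. For any set $A$ of concepts, we show that two acyclic schemes use the same representatives for $A$ with at most $|\partial A|$ exceptions, where $\partial A$ is the edge boundary of $A$ in the one-inclusion graph. This bound is attained. For arbitrary schemes it holds with an extra factor $O(\sqrt d)$.

The proofs rest on an inequality for polynomial bases of an arbitrary concept class. The same inequality tells us how small the boundary can be: for all $1\le d\le n$, the least edge expansion of a maximum class is $\Theta(\min\{1,\ n\sqrt d/(n-2d)_+^2\})$. In particular, constant expansion is guaranteed exactly when $d\ge n/2-O(n^{3/4})$.

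**Keywords:** compression schemes, maximum classes, ample classes, one-inclusion graph, edge expansion

## 1. Introduction

Suppose two people design compression schemes for initial segments of a line. The first keeps the last positive point of a concept, and the second keeps the first negative point (Figure 1.1). No concept receives the same representative from both. Now give them a block $A$ of consecutive concepts starting at the top row, and ask each for the collection of representatives used on $A$. The two collections differ by one exchange, however long the block is. There is also exactly one edge of the one-inclusion graph that leaves the block.

| $x_1$ | $x_2$ | $x_3$ | $x_4$ | $r(c)$ | $r'(c)$ |
|---|---|---|---|---|---|
| **0** | **0** | **0** | **0** | $\emptyset$ | $\{x_1\}$ |
| **1** | **0** | **0** | **0** | $\{x_1\}$ | $\{x_2\}$ |
| **1** | **1** | **0** | **0** | $\{x_2\}$ | $\{x_3\}$ |
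| 1 | 1 | 1 | 0 | $\{x_3\}$ | $\{x_4\}$ |
| 1 | 1 | 1 | 1 | $\{x_4\}$ | $\emptyset$ |

*Figure 1.1: Two schemes for one maximum class. For the bold rows $A$, the only member of $r(A)$ missing from $r'(A)$ is $\emptyset$.*

Both schemes are *representation mappings* in the sense of Kuzmin and Warmuth (2007), who pointed out that a maximum class can have several. Chalopin et al. (2022) found an error in the original existence proof and gave a new one. The extent to which the class determines its mappings does not seem to have been studied.

We show that Figure 1.1 is an instance of a general law. A representation mapping orients the one-inclusion graph, and we call it *acyclic* if this orientation has no directed cycle. Mappings obtained by peeling are acyclic. For any two acyclic mappings and any set $A$ of concepts, we prove
$$|r(A)\setminus r'(A)|\le|\partial A| .$$
In other words, the permutation that translates one scheme into the other moves at most one concept out of $A$ per boundary edge, although it may move individual concepts very far.

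Some maximum classes cannot be peeled (Chalopin et al., 2022), so we also treat mappings with cycles. We attach to $A$ a downward closed family $D(A)$, defined without reference to any scheme, and show that every representation mapping satisfies $|r(A)\setminus D(A)|\le16\sqrt d\,|\partial A|$. Both results hold for all ample classes, which generalize maximum classes.

These bounds are strongest when the boundary is small, so we also ask how small it can be. One-inclusion graphs of maximum classes are connected (Gurvits, 1997), and the full cube has edge expansion 1 (Harper, 1964). For the cells of a hyperplane arrangement in general position, Wu and Santhanam (2019) conjectured an inverse polynomial bound on the conductance. Marc (2026) studies edge-isoperimetric inequalities for the graphs of arrangements. We determine the worst case over all maximum classes, for every $n$ and $d$, up to absolute constants:

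| range of $d$ | least edge expansion |
|---|---|
| $d\le n/3$ | $\sqrt d/n$ |
| $n/3< d< n/2-n^{3/4}$ | $n^{3/2}/(n-2d)^2$ |
| $d\ge n/2-n^{3/4}$ | $1$ |

The extremal classes come from predictors that remember only how many mistakes they have made.

Our main tool is linear algebra. The link between monomial bases and shattering is well known (Anstee et al., 2002; Moran and Rashtchian, 2016). Rónyai and Mészáros (2011) showed that a class is ample exactly when its standard monomials do not depend on the term order. We need a stable form of this uniqueness: two bases are close whenever their total degrees are close to the number of edges.

### Outline of the paper

Section 2 fixes notation. Section 3 proves the inequality for bases, and Section 4 applies it to compression schemes. Section 5 gives the lower bound on the boundary, and Section 6 constructs classes that match it. Section 7 lists open problems.

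## 2. Definitions

The domain $X=\{x_1,\dots,x_n\}$ is finite, and a *class* is a subset of $\{0,1\}^X$. In the *one-inclusion graph* of a class $A$, two concepts are joined by an *$x$-edge* if they differ only at $x$. Let $e_x(A)$ count the $x$-edges, and let $e(A)=\sum_xe_x(A)$. For $A\subseteq C$, the *boundary* $\partial A$ is the set of edges between $A$ and $C\setminus A$. The *edge expansion* of $C$ is
$$h(C)=\min\{|\partial A|/|A| : A\subseteq C,\ 0<|A|\le|C|/2\}.$$

For a family $\mathcal F$ of subsets of $X$, put $\|\mathcal F\|=\sum_{S\in\mathcal F}|S|$. Among families of the same cardinality, $|\mathcal F\setminus\mathcal G|$ is symmetric and satisfies the triangle inequality.

We write $C|Y$ for the restriction of $C$ to $Y$, and $\mathrm{sh}(C)$ for the family of sets shattered by $C$. The VC dimension is the largest size of a shattered set. The class is *ample* if $|C|=|\mathrm{sh}(C)|$. It is *maximum* if it has VC dimension $d$ and $\binom n{\le d}$ concepts. A maximum class is ample and shatters all sets of size at most $d$.

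The *fiber* $C[c,Y]$ consists of the concepts of $C$ that agree with $c$ outside $Y$. We use the standard fact that restrictions and fibers of ample classes are ample (Lawrence, 1983; Bandelt et al., 2006). For ample $C$ it implies that $e_x(C)=|C|-\mathrm{size}(C|(X\setminus\{x\}))$ is the number of shattered sets containing $x$. Hence
$$e(C)=\|\mathrm{sh}(C)\|.\tag{1}$$

A *representation mapping* of an ample class $C$ is a bijection $r:C\to\mathrm{sh}(C)$ such that any two distinct concepts $c,c'$ differ somewhere on $r(c)\cup r(c')$.

## 3. Bases of a Concept Class

In this section $A$ is an arbitrary class. For $S\subseteq X$, let $m_S$ be the monomial $m_S(c)=\prod_{x\in S}c(x)$. Order the sets by size, breaking ties by $\sum_{x_i\in S}2^i$. Let $D(A)$ consist of those $S$ for which $m_S$, as a real function on $A$, is not a linear combination of earlier monomials. These are the usual standard monomials, and $|D(A)|=|A|$.

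**Lemma 3.1**
1. *If $A'\subseteq A$, then $D(A')\subseteq D(A)$.*
2. *If $x\notin S$ and $S\cup\{x\}\in D(A)$, then $S\in D(\{c\in A:c(x)=b\})$ for both $b\in\{0,1\}$.*
3. *The family $D(A)$ is downward closed and contained in $\mathrm{sh}(A)$.*

**Proof** A linear relation on $A$ also holds on $A'$, which gives part 1.

For part 2, suppose that a polynomial with last monomial $m_S$ vanishes on the concepts with $c(x)=b$. Multiply it by the indicator of $c(x)=b$. The product vanishes on $A$, and its last monomial is $m_{S\cup\{x\}}$, a contradiction.

Parts 1 and 2 give downward closure. Repeated use of part 2 shows that every labeling of a set in $D(A)$ occurs in $A$. ■

Call a family $\mathcal G$ a *basis* of $A$ if $\mathbb R^A$ has a vector space basis $(f_S)_{S\in\mathcal G}$ in which each $f_S$ is $m_S$ plus a polynomial of degree less than $|S|$.

We first consider bases of least total degree. Let $V_k\subseteq\mathbb R^A$ be the space of functions given by polynomials of degree at most $k$, with $V_{-1}=0$. Let $v_S$ be the image of $m_S$ in $V_{|S|}/V_{|S|-1}$. These vectors span the space $\bigoplus_kV_k/V_{k-1}$, which has dimension $|A|$. A *frame* is a family $\mathcal F$ for which $(v_S)_{S\in\mathcal F}$ is a basis of this space. The monomials of a frame form a basis of $\mathbb R^A$, and $D(A)$ is a frame. All frames have the same total size
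$$w(A)=\sum_{k\ge0}(|A|-\dim V_k).$$

The first part of the next lemma is the count that Pabbaraju (2026) uses to bound the density of one-inclusion graphs.

**Lemma 3.2**
1. *In any frame, at least $e_x(A)$ sets contain $x$.*
2. *For every basis $\mathcal G$ there is a frame $\mathcal F$ with $|\mathcal G\setminus\mathcal F|\le\|\mathcal G\|-w(A)$.*

**Proof** The monomials of the frame that avoid $x$ are independent and constant on every $x$-edge. So there are at most $|A|-e_x(A)$ of them.

For part 2, let $g_k$ count the sets of size at most $k$ in $\mathcal G$. Their functions $f_S$ span a subspace of $V_k$ of dimension $g_k$. Its image in $V_k/V_{k-1}$ is spanned by the $v_S$ with $S\in\mathcal G$ and $|S|=k$, and has dimension at least $g_k-\dim V_{k-1}$. We can therefore make these $g_k-g_{k-1}$ vectors independent by discarding at most $\dim V_{k-1}-g_{k-1}$ of them. The total number discarded is at most
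$$\sum_{k\ge0}(\dim V_k-g_k)=\|\mathcal G\|-w(A).$$
Extend the remaining family to a frame. ■

To compare two frames we use a symmetry argument. Consider real vectors $u=(u_S)$ indexed by all subsets of $X$. For $Y\subseteq X$, let $\sigma_Y$ multiply coordinate $S$ by $(-1)^{|S\cap Y|}$. These maps form a group. For subspaces $U,W$, put
$$\delta(U,W)=\dim U+\dim W-2\dim(U\cap W).$$
Wagner (1998) and Kazhdan and Polishchuk (2021) showed that an almost invariant subspace is close to an invariant one. We need a version that loses no constant, and obtain it by the standard uncrossing argument for submodular functions.

**Lemma 3.3** *Suppose $\delta(W,\sigma_YW)\le s$ for all $Y$. Then there is a family $\mathcal H$ such that the space $U$ of all vectors supported on $\mathcal H$ satisfies $\delta(U,W)\le s$.*

**Proof** Let $\Phi(U)$ be the average of $\delta(U,\sigma_YW)$ over $Y$. For every subspace $W'$ we have $(U+U')\cap W'\supseteq(U\cap W')+(U'\cap W')$. Therefore
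$$\Phi(U+U')+\Phi(U\cap U')\le\Phi(U)+\Phi(U').$$
The function $\Phi$ takes finitely many values, and the sum of two minimizers is again a minimizer. So there is a unique largest minimizer $U$. Since $\Phi$ is invariant under the group, so is $U$. It follows that $\delta(U,W)=\Phi(U)\le\Phi(W)\le s$.

The group acts on different coordinates by different characters, so every invariant subspace is spanned by coordinate vectors. ■

**Lemma 3.4** *Any two frames satisfy $|\mathcal F\setminus\mathcal F'|\le2(w(A)-e(A))$.*

**Proof** Put $\varepsilon=w(A)-e(A)$. Let $W$ be the row space of a matrix with columns $v_S$, so that $\dim W=|A|$. For a family $\mathcal Z$, let $\rho(\mathcal Z)$ be the rank of its columns. The vectors of $W$ that vanish on $\mathcal Z$ form a space of dimension $|A|-\rho(\mathcal Z)$. Hence the vectors $u\in W$ with $u1_{\mathcal Z}\in W$ form a subspace of $W$ of codimension
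$$\lambda(\mathcal Z)=\rho(\mathcal Z)+\rho(\mathcal Z^c)-|A|.$$

Fix $Y$, and let $\mathcal Z_j=\{S:|S\cap Y|\ge j\}$. These families are nested, so the greedy algorithm gives frames $\mathcal F^+$ and $\mathcal F^-$ with
$$|\mathcal F^+\cap\mathcal Z_j|=\rho(\mathcal Z_j),\qquad|\mathcal F^-\setminus\mathcal Z_j|=\rho(\mathcal Z_j^c)\qquad\text{for all }j.$$
By Lemma 3.2,
$$\sum_{j\ge1}\lambda(\mathcal Z_j)=\sum_{S\in\mathcal F^+}|S\cap Y|-\sum_{S\in\mathcal F^-}|S\cap Y|\le\Big(w(A)-\sum_{x\notin Y}e_x(A)\Big)-\sum_{x\in Y}e_x(A)=\varepsilon .$$
Now $\sigma_Yu=u+2\sum_{j\ge1}(-1)^ju1_{\mathcal Z_j}$. So $\sigma_Y$ maps a subspace of $W$ of codimension at most $\varepsilon$ into $W$, and $\delta(W,\sigma_YW)\le2\varepsilon$.

Take $\mathcal H$ and $U$ from Lemma 3.3, and put $i=\dim(U\cap W)=|A|-\rho(\mathcal H^c)$. Every frame has at most $|A|-i$ sets outside $\mathcal H$, and so it misses at most $|\mathcal H|-i$ sets of $\mathcal H$. Thus
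$$|\mathcal F\setminus\mathcal F'|\le(|A|-i)+(|\mathcal H|-i)=\delta(U,W)\le2\varepsilon.\qquad■$$

**Theorem 3.5** *Any two bases $\mathcal G,\mathcal G'$ of a class $A$ satisfy*
$$|\mathcal G\setminus\mathcal G'|\le\|\mathcal G\|+\|\mathcal G'\|-2e(A).$$

**Proof** Move each basis to a frame by Lemma 3.2, compare the frames by Lemma 3.4, and add the three distances. ■

**Corollary 3.6** *Let an ample class $C$ be partitioned into $A$ and $B$, and put $\eta=\|\mathrm{sh}(C)\|-\|D(A)\|-\|D(B)\|$. Then $\eta\ge0$ and*
$$|D(A)\cap D(B)|+\eta\le2|\partial A|.$$

**Proof** Lemma 3.1 gives $D(C)=\mathrm{sh}(C)$. So the matrix $(m_S(c))$ with rows $c\in C$ and columns $S\in\mathrm{sh}(C)$ is nonsingular. A nonzero term of its Laplace expansion along the rows $A$ partitions $\mathrm{sh}(C)$ into a basis $\mathcal G_A$ of $A$ and a basis $\mathcal G_B$ of $B$. By Lemma 3.2, frames have least total size among bases, so $\eta\ge0$. By Theorem 3.5 and (1),
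$$|D(A)\cap D(B)|\le|D(A)\setminus\mathcal G_A|+|D(B)\setminus\mathcal G_B|\le2e(C)-\eta-2e(A)-2e(B).$$
The right side equals $2|\partial A|-\eta$. ■

## 4. Comparing Two Compression Schemes

In this section $C$ is ample with VC dimension $d$, $A\subseteq C$, and $B=C\setminus A$. Representation mappings are known to pass to fibers (Chalopin et al., 2022). We include a short proof of the part we need.

**Lemma 4.1** *Let $r$ be a representation mapping of $C$, and let $Q=C[c_0,Y]$. Then $c\mapsto r(c)\cap Y$ is a bijection from $Q$ to $\mathrm{sh}(Q)$.*

**Proof** For any $Z\subseteq X$, the concepts with $r(c)\subseteq Z$ have distinct restrictions to $Z$. Their number is $|\mathrm{sh}(C|Z)|=\mathrm{size}(C|Z)$, so they realize each member of $C|Z$ exactly once.

Apply this with $Z=Z'\cup(X\setminus Y)$, where $Z'\subseteq Y$. The number of $c\in Q$ with $r(c)\cap Y\subseteq Z'$ is then $\mathrm{size}(Q|Z')$, which is the number of sets in $\mathrm{sh}(Q)$ contained in $Z'$. Möbius inversion over $Z'$ proves the lemma. ■

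The case $Y=\{x\}$ recovers the orientation of Kuzmin and Warmuth (2007). Exactly one end of each $x$-edge has $x$ in its representative, and we direct the edge away from that end. A concept with no $x$-edge does not have $x$ in its representative. So $r(c)$ is the set of labels of the edges directed out of $c$.

**Theorem 4.2** *Any two acyclic representation mappings of $C$ satisfy*
$$|r(A)\setminus r'(A)|\le|\partial A|.$$
*For all $1\le d\le n$, equality holds with $\partial A\ne\emptyset$ for some maximum class and some choice of $r,r',A$.*

**Proof** Let $\varphi_c$ be the indicator of agreeing with $c$ on $r(c)$. It is $\pm m_{r(c)}$ plus terms of lower degree.

If $\varphi_c(c')=1$, then $c'$ lies in the fiber $C[c,X\setminus r(c)]$. By Lemma 4.1, $c$ is the only concept of this fiber with no outgoing edge inside it. Since $r$ is acyclic, there is a directed path from $c'$ to $c$. So in a topological order the matrix $(\varphi_c(c'))_{c,c'\in A}$ is triangular with unit diagonal, and $r(A)$ is a basis of $A$.

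Let $\mathrm{out}_r(A)$ count the edges directed from $A$ to $B$. Then $\|r(A)\|=e(A)+\mathrm{out}_r(A)$, and Theorem 3.5 gives
$$|r(A)\setminus r'(A)|\le\mathrm{out}_r(A)+\mathrm{out}_{r'}(A).$$
The same holds for $B$, and the two left sides are equal. The two right sides add up to $2|\partial A|$, which proves the bound.

For equality, take the concepts with at most $d$ ones, and let $r(c)$ be the set of ones of $c$. Obtain $r'$ by exchanging the representatives at the ends of every $x_1$-edge. Both are acyclic representation mappings. For $A=\{c:c(x_1)=1\}$, the families $r(A)$ and $r'(A)$ are disjoint, and $|A|=|\partial A|$. ■

When there are cycles, the matrix above need not be triangular. Instead we follow each concept through larger and larger random fibers.

**Theorem 4.3** *Every representation mapping of $C$ satisfies*
$$|r(A)\setminus D(A)|\le16\sqrt d\,|\partial A|.$$
*Hence any two representation mappings satisfy $|r(A)\setminus r'(A)|\le32\sqrt d\,|\partial A|$.*

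**Proof** For $c\in C$ and $Y\subseteq X$, let $F_c(Y)$ be the indicator of
$$r(c)\cap Y\in D(A\cap C[c,Y]).$$
Define $G_c(Y)$ in the same way from $B$.

Fix $Y$ and one of its fibers $Q$. The families $D(A\cap Q)$ and $D(B\cap Q)$ lie in $\mathrm{sh}(Q)$, and their cardinalities add up to $|\mathrm{sh}(Q)|$. So as many shattered sets lie in neither family as in both. By Lemma 4.1 and Corollary 3.6, the number of $c\in Q$ with $F_c(Y)=G_c(Y)$ is at most four times the number of boundary edges inside $Q$.

Now let $Y$ contain each point independently with probability $t$. An edge lies inside a fiber with probability $t$, so
$$\sum_{c\in C}\Pr\nolimits_t[F_c=G_c]\le4t\,|\partial A|.\tag{2}$$

By Lemma 3.1, adding a point outside $r(c)$ to $Y$ can only increase $F_c$ and $G_c$. Adding a point of $r(c)$ can only decrease them. Functions of independent bits that are monotone in the same directions have nonnegative covariance (Harris, 1960). With $f=f(t)=\mathbb E_tF_c$ and $g=\mathbb E_tG_c$, this gives
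$$\Pr\nolimits_t[F_c=G_c]\ge fg+(1-f)(1-g)\ge f(1-f).$$
Differentiating the product measure, and then using monotonicity and Cauchy–Schwarz, we obtain
$$t(1-t)f'(t)=\mathrm{Cov}(F_c,|Y|)\ge\mathrm{Cov}(F_c,|Y\cap r(c)|)\ge-\sqrt{f(1-f)\,d\,t(1-t)}.$$

Suppose $c\in A$ and $r(c)\notin D(A)$. Then $f(0)=1$ and $f(1)=0$, so
$$\frac\pi8=\int_0^1-f'\sqrt{f(1-f)}\;\mathrm dt\le\sqrt d\int_0^1\frac{\Pr_t[F_c=G_c]}{\sqrt{t(1-t)}}\;\mathrm dt.$$
Sum over these concepts. By (2), the right sides add up to at most $2\pi\sqrt d\,|\partial A|$. This proves the first claim, and the triangle inequality gives the second. ■

## 5. How Small Can the Boundary Be?

From now on $C$ is maximum and $1\le d\le n$. Put
$$\Delta=\max\{n-2d,0\},\qquad\theta=\min\{1,\ n\sqrt d/\Delta^2\},$$
with $\theta=1$ when $\Delta=0$.

Corollary 3.6 turns a small boundary into two downward closed families that are almost disjoint. Under a product measure, Harris's inequality would force them to overlap. We need a substitute for sets of one fixed size. Filmus and Mossel (2019) prove a related comparison between these two measures for functions of small total influence.

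**Lemma 5.1** *Let $\mathcal A,\mathcal B$ be downward closed. Let $a_k,b_k,o_k$ be the fractions of the $k$-sets that lie in $\mathcal A$, in $\mathcal B$, and in both. For $1\le k\le n$, put $\gamma_k=(a_{k-1}-a_k)+(b_{k-1}-b_k)$. Then*
$$o_k\ge a_kb_k-\tfrac12\sqrt k\,\gamma_k .$$

**Proof** Reveal a uniformly random sequence $y_1,\dots,y_k$ of distinct points. Given the first $i$ points, let $F_i$ be the probability that $\{y_1,\dots,y_k\}\in\mathcal A$, and let $F_i'$ be the probability that $\{y_1,\dots,y_{k-1}\}\in\mathcal A$. Define $G_i,G_i'$ from $\mathcal B$.

We claim that $F_{i+1}\le F_i'$ for $i<k$. Take a uniform $(k-1)$-set containing $y_1,\dots,y_i$. Add $y_{i+1}$ if it is absent, and a uniform new point otherwise. By symmetry, the result is a uniform $k$-set containing $y_1,\dots,y_{i+1}$. The claim follows from downward closure. Likewise $G_{i+1}\le G_i'$.

The differences $P_i=F_i'-F_i$ and $R_i=G_i'-G_i$ are nonnegative martingales with means $P_0=a_{k-1}-a_k$ and $R_0=b_{k-1}-b_k$. Taking the conditional expectation of $(F_i'-F_{i+1})(G_i'-G_{i+1})\ge0$ gives
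$$\mathbb E[F_{i+1}G_{i+1}\mid y_1,\dots,y_i]\ge F_iG_i-P_iR_i .$$

Let $\tau$ be the first $i<k$ with $R_i>1/(2\sqrt k)$, or $k$ if there is none. Summing up to time $\tau$ yields
$$\mathbb E[F_\tau G_\tau]\ge a_kb_k-\tfrac12\sqrt k\,P_0 .$$
The maximal inequality gives $\Pr[\tau<k]\le2\sqrt k\,R_0$. Two events have covariance at least $-1/4$, so conditioning at time $\tau$ gives
$$o_k=\mathbb E[F_kG_k]\ge\mathbb E[F_\tau G_\tau]-\tfrac12\sqrt k\,R_0 .\qquad■$$

Let $K$ be the size of a uniformly random set of at most $d$ points. Put
$$p_k=\Pr[K=k],\qquad\mu=\mathbb EK,\qquad t_k=\mathbb E[(\mu-K)1_{K<k}]\ge0.$$
Let $k_0$ be the largest integer with $\Pr[K\ge k_0]\ge1/2$. Then $\Pr[K\le k_0]>1/2$. Since $p_{d-i}\ge p_i$ for $i\le d/2$, both $k_0$ and $\mu$ are at least $d/2$.

**Lemma 5.2** *For $1\le k\le k_0$ we have $\sqrt k\,p_k\le642\,t_k/\theta$.*

**Proof** We use the telescoping identity
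$$\sum_{i<k}(n-2i)\binom ni=k\binom nk.\tag{3}$$

We first bound $p=\max_kp_k$, which is attained at $j=\min\{d,\lfloor n/2\rfloor\}$. Let $Z$ be $n-2K$ conditioned on $K\le j$, and put $z=n-2j\le\Delta+1$. Summing (3) over $k\le j$ gives $\mathbb E[Z(Z-z)]\le n$, and hence $\mathbb EZ\le z+\sqrt n$. The case $k=j+1$ of (3) gives $\mathbb EZ\ge(n-j)p\ge np/2$. Thus $np\le2\Delta+4\sqrt n$, and
$$np^2\le8\Delta^2/n+32.\tag{4}$$

Put $s_k=\mu-\mathbb E[K\mid K<k]$, so that $t_k=s_k\Pr[K<k]$. By (3),
$$kp_k=(n-2\mu+2s_k)\Pr[K<k],\qquad n-2\mu=(n-d)p_d\le np.$$
Therefore
$$\frac{\sqrt k\,p_k}{t_k}\le2+\frac{np}{\sqrt k\,s_k}.\tag{5}$$
Since $\mathbb E[K\mid K<k]\le k-1$, we also have $s_k\ge\mathbb E(K-k+1)_+=\sum_{i\ge k}\Pr[K\ge i]$.

If $k\ge k_0/2$, then $\sqrt k\ge\sqrt d/2$ and $s_k\ge\sum_{i\ge0}(1/2-ip)_+\ge1/(8p)$. By (4), the last term of (5) is at most $16np^2/\sqrt d\le640/\theta$.

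If $k<k_0/2$, then $s_k\ge k_0/4\ge d/8$, and the last term is at most $8n/d$. This is at most $32/\theta$, because either $d\ge n/4$ or $\Delta\ge n/2$. ■

**Theorem 5.3** *Every maximum class of VC dimension $d$ on $n$ points has $h(C)\ge\theta/2568$.*

**Proof** Let $|A|=\alpha|C|$ with $\alpha\le1/2$, and let $B=C\setminus A$. Use the notation of Lemma 5.1 for $D(A)$ and $D(B)$. The sequences $a_k$ and $b_k$ are nonincreasing, with $\mathbb Ea_K=\alpha$ and $\mathbb Eb_K=1-\alpha$. Summation by parts expresses the quantity $\eta$ of Corollary 3.6 as
$$\frac\eta{|C|}=\mathbb E[(\mu-K)(a_K+b_K)]=\sum_{k=1}^d\gamma_kt_k .$$
Chebyshev's inequality for monotone sequences gives
$$\sum_{k\le k_0}p_ka_kb_k\ge\Pr[K\le k_0]\,\alpha(1-\alpha)\ge\alpha/4 .$$
Apply Lemmas 5.1 and 5.2 to each term, noting that $o_0=a_0b_0$. We get
$$|A|/4\le|D(A)\cap D(B)|+321\,\eta/\theta .$$
By Corollary 3.6, the right side is at most $642\,|\partial A|/\theta$. ■

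## 6. Mistake-Counting Classes

Fix a table of bits $\beta_i(k)$, for $1\le i\le n$ and $0\le k<n$. A predictor reads the labels of $x_1,\dots,x_n$ in order. If it has made $k$ mistakes so far, it predicts $\beta_i(k)$ for $x_i$. Let $r(c)$ be the set of points where it errs on $c$, and define
$$C_\beta=\{c:|r(c)|\le d\}.$$
This is the recurrence for nested maximum classes in Section 7 of Kuzmin and Warmuth (2007), with the roles of 0 and 1 chosen anew at every level.

**Lemma 6.1** *The class $C_\beta$ is maximum of VC dimension $d$, and $r$ is a representation mapping of it.*

**Proof** Every set of mistakes arises from exactly one labeling, so $|C_\beta|=\binom n{\le d}$.

Given $i_1<\dots<i_{d+1}$, label $x_{i_j}$ with $1-\beta_{i_j}(j-1)$. By induction on $j$, every extension of this labeling causes at least $j$ mistakes up to $x_{i_j}$. So no $d+1$ points are shattered.

At the first point where two concepts differ, the predictor errs on exactly one of them. That point therefore lies in one of the two representatives. ■

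Assume $\Delta>0$. Put $\ell=\lfloor n/2\rfloor$, and let $g(c)$ count the mistakes among the first $\ell$ points. We show that for a random table, $g$ changes little along edges.

**Lemma 6.2** *For some table, the sum of $|g(c)-g(c')|$ over all edges of $C_\beta$ is at most $4dn|C_\beta|/\Delta^2$.*

**Proof** Choose the bits independently and uniformly. The edges correspond to pairs $(T,x_i)$ with $|T|\le d$ and $x_i\in T$: take $c=r^{-1}(T)$, and obtain $c'$ by flipping $x_i$. Only $i\le\ell$ contributes.

Fix such a pair. Let $J_j$ be the number of mistakes on $c$ minus the number on $c'$, up to $x_j$. Then $J_i=1$, and $J$ stays at zero once it gets there. While $J$ is positive, the next two predictions are different entries of an unused row of the table. With probability $1/2$ they agree, and $J$ does not change. Otherwise $J$ rises by one if the next point is in $T$, and falls by one if it is not.

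Let $Z(T)$ be the sum of $\mathbb EJ_\ell$ over all $x_i\in T$ with $i\le\ell$. Running the walks with the same coin flips shows that $Z$ is increasing in $T$. It suffices to bound the average of $Z$ over sets of size at most $d$ by $4dn/\Delta^2$.

First let $T$ contain each point independently with probability $q=d/n$, and put $b=1-2q=\Delta/n$. While positive, $J$ rises with probability $q/2$ and falls with probability $(1-q)/2$. The expected change of $J^2/b+J/b^2$ in one step is then $-J$. So the expected sum of $J$ over all times, starting from 1, is at most $2/b^2$. Summing over the starting position $i$ gives
$$\mathbb EZ\le2q/b^2=2dn/\Delta^2 .$$

A binomial variable with integer mean $d$ is at least $d$ with probability at least $1/2$ (Kaas and Buhrman, 1980). The average of $Z$ over $k$-sets increases with $k$. It is therefore at most $4dn/\Delta^2$ for every $k\le d$. ■

**Theorem 6.3** *For all $1\le d\le n$, the least edge expansion of a maximum class of VC dimension $d$ on $n$ points lies between $\theta/2568$ and $56\,\theta$.*

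**Proof** The lower bound is Theorem 5.3. The example in Theorem 4.2 has expansion at most 1, so we may assume $\theta<1$. Take the class of Lemma 6.2, and let $a$ be an integer median of $g$. Summing over the level sets of $g$ gives
$$h(C_\beta)\sum_c|g(c)-a|\le\sum_k|\partial\{g\ge k\}|\le\frac{4dn}{\Delta^2}\,|C_\beta|.\tag{6}$$

Let $c$ be a uniform concept, so that $T=r(c)$ is a uniform set of size at most $d$. Pair $x_i$ with $x_{\ell+i}$ for $i\le\ell$, and let $M$ count the pairs that $T$ meets exactly once. Given the number of points of $T$ in each pair, $g$ is a constant plus a sum of $M$ fair bits. By the second and fourth moments of this symmetric sum, its expected distance from any number is at least $\sqrt{M/12}\ge M/\sqrt{12d}$. Since $d<n/2$,
$$\mathbb E\big[M\bigm||T|=k\big]=\frac{2\ell k(n-k)}{n(n-1)}\ge\frac k2 .$$
Thus $\mathbb EM\ge\mu/2\ge d/4$, and $\mathbb E|g-a|\ge\sqrt d/14$. Now (6) gives $h(C_\beta)\le56\,n\sqrt d/\Delta^2$. ■

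## 7. Conclusions and Open Problems

A maximum class does not determine the representative of a single concept. It does determine the representatives of a set of concepts, up to an error controlled by the boundary of the set. Our bound on this error is exact for acyclic mappings, and our bound on the boundary is exact up to a constant. For mappings with cycles, we do not know whether the factor $\sqrt d$ is needed.

**Open Problem 7.1.** *Does $|r(A)\setminus r'(A)|\le|\partial A|$ hold for all representation mappings?*

Theorem 4.2 is the cut condition for a routing problem, but its proof produces no routes.

**Open Problem 7.2.** *For acyclic $r$ and $r'$, can every concept $c$ be joined to $r'^{-1}(r(c))$ by a path in the one-inclusion graph, so that each edge lies on a bounded number of these paths?*

## References

R. P. Anstee, L. Rónyai, and A. Sali. Shattering news. *Graphs and Combinatorics*, 18:59–73, 2002.

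H.-J. Bandelt, V. Chepoi, A. Dress, and J. Koolen. Combinatorics of lopsided sets. *European Journal of Combinatorics*, 27:669–689, 2006.

J. Chalopin, V. Chepoi, S. Moran, and M. K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *Journal of Computer and System Sciences*, 127:1–28, 2022.

Y. Filmus and E. Mossel. Harmonicity and invariance on slices of the Boolean cube. *Probability Theory and Related Fields*, 175, 2019.

L. Gurvits. Linear algebraic proofs of VC-dimension based inequalities. In *EuroCOLT '97*, pages 238–250, 1997.

L. H. Harper. Optimal assignments of numbers to vertices. *Journal of the SIAM*, 12:131–135, 1964.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.

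D. Kazhdan and A. Polishchuk. Almost invariant subspaces and operators. arXiv:2107.08085, 2021.

D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research*, 8:2047–2081, 2007.

J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics*, 104:155–173, 1983.

T. Marc. Edge-isoperimetric inequalities in chamber graphs of hyperplane arrangements. arXiv:2604.01061, 2026.

S. Moran and C. Rashtchian. Shattered sets and the Hilbert function. In *MFCS*, 2016.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

L. Rónyai and T. Mészáros. Some combinatorial applications of Gröbner bases. In *Algebraic Informatics*, LNCS 6742, pages 65–83, 2011.

F. O. Wagner. Almost invariant families. *Bulletin of the London Mathematical Society*, 30:235–240, 1998.

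C. Wu and N. P. Santhanam. Almost uniform sampling from neural networks. arXiv:1912.04994, 2019.
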